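\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Sharp Tails of the Ridge Cost in Linear Systems\\ with Correlated Gaussian Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suliman, Alrashdi, Ballal and Al-Naffouri estimate the signal-to-noise ratio (SNR) of a Gaussian linear system from the optimal ridge regression cost. Their theorem gives the large-system limit of this cost after averaging over the signal and the noise. We determine both tail probabilities of the cost itself, at every threshold, up to a polynomial factor. The result holds for all dimensions, all left and right correlation matrices, all regularization parameters, and every signal and noise vector. The exponent is a one-dimensional maximum of the potential that describes the mutual information of the channel. A polynomial factor is unavoidable, and the exponent need not be convex. The earlier limit theorem follows as a corollary.
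\end{abstract}

\section{Introduction}
Many detectors and regularized estimators depend on an SNR that must be learned from the data, often from a single observation \cite{dicker,source}. In that situation one needs both the typical value of the statistic in use and the probability that it falls far from this value.

We study this question for the linear system
\begin{equation}
y=Wx+n,\qquad W=\Psi^{1/2}G\Sigma^{1/2},
\end{equation}
where $G$ is an $M\times K$ standard Gaussian matrix and $\Psi,\Sigma$ are the left and right correlation matrices. The statistic is the optimal ridge cost
\begin{equation}
F=\min_{z}\big\{\|y-Wz\|^2+\lambda\|z\|^2\big\}=\lambda\,y^T(WW^T+\lambda\Id)^{-1}y .
\end{equation}
In \cite{source}, $\Sigma=\Id$, the dimensions grow proportionally, $\|\Psi\|$ is bounded above and $\Tr\Psi/K$ is bounded below. The entries of $x$ and $n$ are i.i.d.\ and centered, with variances $\sigma_x^2$ and $\sigma_n^2$. Theorem~1 of that paper states that
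\begin{equation}\label{eq:old}
\E_{x,n}[F]/K-(\xi_1\sigma_x^2+\xi_2\sigma_n^2)\xrightarrow{\text{a.s.}}0
\end{equation}
for explicit coefficients $\xi_1,\xi_2$. The SNR is then estimated by putting the observed $F$ in place of its average. The law of the resulting error is not determined there.

Deterministic equivalents of this type are now available for fixed vectors, with error rates. Examples are the local laws of \cite{ky}, the dimension-free bounds of \cite{cm,ms}, and the fourth-moment bounds of \cite{sd}. Gaussian min-max comparison \cite{toh} gives concentration of optimal values, and it is applied to doubly correlated ridge regression in \cite{stojnic}. These works bound the deviations from above and do not identify the tail exponents.

Exponents have been computed asymptotically in special cases. In \cite{gnr}, large deviations are proved for spectral measures of white Wishart matrices. In \cite{mk}, a saddle-point approximation gives the tails of the output signal-to-interference-and-noise ratio of linear receivers on correlated complex channels. This corresponds to $n=0$ with $x$ a coordinate vector. The closest work is \cite{bccv}, where the non-rigorous replica method of \cite{fld} gives a rate function for the optimal cost, in the form of a Legendre transform, for $\Psi=\Id$, $\Sigma=\Id$ and Gaussian noise. Correlated designs, non-Gaussian noise and fixed signals are listed there as extensions.

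In this paper we prove matching upper and lower bounds for both tails of $F$ at finite $M$ and $K$, with an absolute constant. To our knowledge, no such estimate was known for general $x$ and $n$, even without correlation. The proof tilts $G$ by a partition function, an idea used for extreme eigenvalues in \cite{gh,hm}. Because our exponent is not convex, we let the tilt depend on the sample. It is selected by a level crossing in the upper bound and by a topological argument in the lower bound.

Section~\ref{sec:main} states the theorem and applies it to SNR estimation. Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:ex} works out three scenarios.

\emph{Notations}---$\|\cdot\|$ is the Euclidean or spectral norm, $\Id$ is the identity, and $\Pi_A$ is the orthogonal projection onto the range of $A$. We write $f_A(a)=\Tr[A(\Id+aA)^{-1}]$. The letters $C,C'$ denote absolute constants that may change from line to line.

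\section{The Tail Formula and SNR Estimation}\label{sec:main}
We first list the assumptions, then state the theorem and its consequences.

\begin{assumption}\label{A1}
The integers $M,K\ge1$ and the parameter $\lambda>0$ are arbitrary.
\end{assumption}
\begin{assumption}\label{A2}
The entries of $G\in\mathbb R^{M\times K}$ are i.i.d.\ $\mathcal N(0,1)$. The matrices $\Psi$ and $\Sigma$ are deterministic, nonzero and positive semidefinite.
\end{assumption}
\begin{assumption}\label{A3}
The vectors $x\in\mathbb R^K$ and $n\in\mathbb R^M$ are deterministic.
\end{assumption}

\begin{remark}[On the assumptions]
The aspect ratio and the spectra are unrestricted. In particular, $M=K$ with small $\lambda$ is allowed, as are singular correlations. The constant below does not depend on $x$ or $n$, so the theorem applies conditionally to any random signal and noise independent of $G$.
\end{remark}

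On $\mathcal D=\{(a,b):a>-1/\|\Psi\|,\ b>-1/\|\Sigma\|\}$ define
\begin{align}
V(a,b)&=\log\det(\Id+a\Psi)+\log\det(\Id+b\Sigma)-\lambda ab,\\
\phi(a,b)&=n^T(\Id+a\Psi)^{-1}n+\lambda b\,x^T\Sigma(\Id+b\Sigma)^{-1}x .
\end{align}
The function $\phi$ is nonincreasing in $a$ and nondecreasing in $b$. Let $(a_0,b_0)$ be the positive solution of
\begin{equation}\label{eq:fp}
\lambda b_0=f_\Psi(a_0),\qquad \lambda a_0=f_\Sigma(b_0).
\end{equation}
It exists and is unique because $f_\Sigma(f_\Psi(a)/\lambda)/a$ decreases strictly from $\infty$ to $0$. The value $V_0=V(a_0,b_0)$ is the usual deterministic equivalent of $\log\det(\Id+W^TW/\lambda)$ \cite{hachem}. Put
\begin{gather*}
U=V-V_0,\qquad \rho=\|\Psi\|\|\Sigma\|/\lambda,\qquad N=M+K+\rho+\rho^{-1},\\
\tau_0=\phi(a_0,b_0),\qquad \tau_-=\|n-\Pi_\Psi n\|^2,\qquad \tau_+=\|n\|^2+\lambda\|\Pi_\Sigma x\|^2 .
\end{gather*}
Both $F$ and $\tau_0$ always lie in $[\tau_-,\tau_+]$.

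\begin{theorem}\label{th}
Under Assumptions \ref{A1}--\ref{A3}, let $\tau_-<\tau<\tau_+$ and $\tau\ne\tau_0$. Put $p(\tau)=\PP(F\le\tau)$ if $\tau<\tau_0$, and $p(\tau)=\PP(F\ge\tau)$ if $\tau>\tau_0$. Then
\begin{equation}\label{eq:rate}
R(\tau)=\tfrac12\sup\{U(a,b):(a,b)\in\mathcal D,\ \phi(a,b)=\tau\}
\end{equation}
is finite and nonnegative, and for an absolute constant $C$,
\begin{equation}\label{eq:main}
(N+R(\tau))^{-C}e^{-R(\tau)}\ \le\ p(\tau)\ \le\ (N+R(\tau))^{C}e^{-R(\tau)} .
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

\begin{remark}[On Theorem \ref{th}]
Along any sequence of systems with $R/\log N\to\infty$, we obtain $\log p\sim-R$. This covers moderate deviations, large deviations with $R$ of order $K$, and more extreme events. The logarithmic order of the error in $\log p$ is optimal, by Scenario~(a). The theorem gives no information in the central range $R=O(\log N)$.
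\end{remark}

Two elementary facts will be used. First, for each $C$ there is $C'$ such that
\begin{equation}\label{eq:mono}
(N+z')^Ce^{-z'}\le (N+z)^{C'}e^{-z}\qquad(z'\ge z\ge0).
\end{equation}
Second, suppose $\tau_-<\tau_+$ and consider the curve $r\mapsto(e^ra_0,e^{-r}b_0)$, $r\in\mathbb R$. Along it, $\phi$ decreases strictly from $\tau_+$ to $\tau_-$ and stays within a factor $e^{|r|}$ of $\tau_0$. By \eqref{eq:fp}, $U$ and $dU/dr$ vanish at $r=0$. Differentiating eigenvalue by eigenvalue gives
\begin{equation}\label{eq:D}
\frac{d^2U}{dr^2}\ge e^{-|r|}D,\qquad D=\Tr[a_0\Psi(\Id+a_0\Psi)^{-2}]+\Tr[b_0\Sigma(\Id+b_0\Sigma)^{-2}].
\end{equation}
In particular, the set in \eqref{eq:rate} is nonempty and $R\ge0$.

\begin{corollary}\label{c1}
For all $x$, $n$ and $0<\varepsilon\le1$, we have $e^{-\varepsilon}\tau_0\le F\le e^{\varepsilon}\tau_0$ with probability at least $1-N^Ce^{-D\varepsilon^2/6}$.
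\end{corollary}
\begin{proof}
The case $\tau_-=\tau_+$ is trivial. Otherwise, at $r=\pm\varepsilon$, \eqref{eq:D} gives $U\ge D(e^{-\varepsilon}-1+\varepsilon)\ge D\varepsilon^2/3$. Apply \eqref{eq:main} at the two corresponding values of $\phi$, and use \eqref{eq:mono} and $D\le N$.
\end{proof}

Corollary~\ref{c1} contains \eqref{eq:old}. For $\Sigma=\Id$, in the notation of \cite{source}, we have $t=K/\lambda$, $b_0=t\delta(t)$ and $a_0=t/(1+b_0)$. Hence $\E_{x,n}[\tau_0]/K=\xi_1\sigma_x^2+\xi_2\sigma_n^2$, with
\[
\xi_1=\frac{\lambda b_0}{1+b_0},\qquad \xi_2=\frac1K\Tr(\Id+a_0\Psi)^{-1}.
\]
Take the hypotheses of \cite{source} and $\lambda=O(K)$. The number $k=\lambda a_0b_0=a_0f_\Psi(a_0)=K-\lambda a_0$ is of order $K$, since either $k\ge K/2$ or $a_0\ge K/(2\lambda)$. Therefore
\[
D\ge \frac{k}{1+\min(a_0\|\Psi\|,b_0)}\ge\frac{k}{1+\sqrt{k\|\Psi\|/\lambda}},
\]
which is at least of order $\sqrt{K\lambda}$. Both $F$ and $\tau_0$ are quadratic forms in $(x,n)$, so their averages are the same nonnegative combination of their values at the $M+K$ coordinate vectors. For fixed $\lambda$, the coefficients $\xi_i$ are bounded, and a union bound and the Borel--Cantelli lemma give \eqref{eq:old}. If $t$ is fixed instead, $\xi_1$ is of order $K$, and the same argument shows that the ratio of the two terms in \eqref{eq:old} tends to one.

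The uniformity of Theorem~\ref{th} also lets us integrate out Gaussian noise.

\begin{corollary}\label{c2}
Let $\Psi=\Id$, let $x$ be fixed, and let $n\sim\mathcal N(0,\sigma_n^2\Id)$ be independent of $G$, with $\sigma_n>0$. Define $\hat b>0$ by
\begin{equation}\label{eq:bhat}
F=\lambda\hat b\,\big[\sigma_n^2+x^T\Sigma(\Id+\hat b\Sigma)^{-1}x\big].
\end{equation}
Put $h(b)=\lambda b-M\log b+\log\det(\Id+b\Sigma)$ and $R_b=\frac12[h(b)-h(b_0)]$. Then $\PP(\hat b\le b)$ for $0<b<b_0$, and $\PP(\hat b\ge b)$ for $b>b_0$, lie between $(N+R_b)^{-C}e^{-R_b}$ and $(N+R_b)^{C}e^{-R_b}$.
\end{corollary}
\begin{proof}
Append the column $n/\sigma_n$ to $G$, and consider the noiseless system with right correlation $\mathrm{diag}(\Sigma,\epsilon)$ and signal $(x,\sigma_n/\sqrt\epsilon)$. It has the same observation $y$, and its cost tends to $F$ as $\epsilon\downarrow0$. Its function $\phi$ depends only on $b$ and is strictly increasing. Apply Theorem~\ref{th} at the value of $\phi$ at $b$, using
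\[
\max_{a>-1}[M\log(1+a)-\lambda ab]=\lambda b-M\log b+M\log(M/\lambda)-M .
\]
As $\epsilon\downarrow0$, the threshold tends to the right side of \eqref{eq:bhat} evaluated at $b$, and the exponent tends to $R_b$. The probabilities converge because $F$ has no atoms.
\end{proof}

For $\Sigma=\Id$, \eqref{eq:bhat} is the linear equation used in \cite{source}, with $\|x\|^2/K$ as the signal power and $\hat b$ in place of $b_0$. The tail exponents of $\hat b$ depend on neither of the unknown powers. Given $z>0$, choose $b_1<b_0<b_2$ with $R_{b_1}=R_{b_2}=z$. The inequalities
\[
\lambda b_1\Big[\sigma_n^2+\frac{\|x\|^2}{1+b_1}\Big]<F<\lambda b_2\Big[\sigma_n^2+\frac{\|x\|^2}{1+b_2}\Big]
\]
then define a confidence region for the two powers. At every SNR, each inequality fails with probability $e^{-z}$ up to a factor $(N+z)^{\pm C}$.

\section{Proof of the Theorem}\label{sec:proof}

\subsection{Reductions}
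Replacing $(\Psi,x)$ by $(\Psi/\lambda,\sqrt\lambda\,x)$ and rescaling $a$, we may take $\lambda=1$. Then
\[
F=\min_v\{\|n+Wv\|^2+\|x-v\|^2\}
\]
is the squared distance from $(n,x)$ to the subspace $\{(-Wv,v)\}$. The orthogonal complement is $\{(u,W^Tu)\}$, so $\|n\|^2+\|x\|^2-F$ is the cost for the matrix $-W^T$ with $x$ and $n$ exchanged. After exchanging $a$ and $b$, that problem has the same $V$ and $N$, and its $\phi$ is $\|n\|^2+\|x\|^2-\phi$. It therefore suffices to treat $\tau_-<\tau<\tau_0$.

Rescaling $\Psi$ and $\Sigma$ inversely, and $(x,n)$ jointly, we may also assume
\[
\|\Sigma\|=1,\qquad \|\Psi\|=\rho,\qquad \|\tilde x\|^2+\|\tilde n\|^2=1,\qquad\text{where } \tilde x=\Sigma^{1/2}x,\ \ \tilde n=\Psi^{1/2}n .
\]
Concavity of the two log-determinants and \eqref{eq:fp} give
\begin{equation}\label{eq:saddle}
U(a,b)\le-(a-a_0)(b-b_0).
\end{equation}
Moreover, $1/(1+b_0)\le a_0\le K$ and $b_0\le M\rho$, so $0\le V(a_0,0)\le V_0\le N^2$. Since $N\ge4$, absolute constants can be absorbed into powers of $N$.

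\subsection{Three lemmas}
\begin{lemma}\label{l1}
Let $L\ge N$, $b>-1$, $a\ge1/(1+b)$ and $U(a,b)\le2L$. Then $1+b\ge L^{-C}$ and $\log(1+\rho a)-ab\le L^C$.
\end{lemma}
\begin{proof}
We have $V(a,b)\le 2L+N^2$ and $\log\det(\Id+b\Sigma)\ge K\log\min(1,1+b)$. If $b\le-1/2$, it follows that $a/2-K\log a\le2L+N^2$, so $1/(1+b)\le a\le L^C$. This proves the first claim. The second follows from $\log(1+\rho a)-ab\le V(a,b)-\log\det(\Id+b\Sigma)$.
\end{proof}

For $a>0$, let $J(a)=\max_{b>-1}U(a,b)$. The maximum is attained at $b=f_\Sigma^{-1}(a)$, which decreases in $a$. Hence $aJ'(a)=af_\Psi(a)-bf_\Sigma(b)$ increases in $a$, and it vanishes at $a_0$. So $J\ge J(a_0)=0$, and $J$ increases on $[a_0,\infty)$.

\begin{lemma}\label{l2}
Let $Y=\zeta^T\Sigma\zeta$ with $\zeta\sim\mathcal N(0,\Id)$. For $z\ge0$,
\[
\E\big[e^{-U(Y,0)/2}\one\{J(Y)\ge2z\}\big]\le(1+V_0+2z)e^{-z}.
\]
\end{lemma}
\begin{proof}
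The function $\Lambda(a)=\frac12[J(a)-U(a,0)]=\frac12\sup_b[\log\det(\Id+b\Sigma)-ab]$ is the Cram\'er transform of $Y$. The two Chernoff bounds give $\PP(e^{\Lambda(Y)}\ge w)\le2/w$ for $w\ge1$. Since $U(Y,0)\ge-V_0$, the integrand is at most $e^{-z}\min(e^{z+V_0/2},e^{\Lambda(Y)})$. Integrating the tail bound gives the claim.
\end{proof}

Let $H=\Id+W^TW$ and $\Delta(G)=e^{-V_0}\det H$.

\begin{lemma}\label{l3}
We have $\E\Delta\le N^C$ and $\E\Delta^{-1/2}\le N^C$. If $G-G'$ has rank at most one, then
\begin{equation}\label{eq:rankone}
\sqrt{\Delta(G')}\le(1+\sqrt\rho\,\|G-G'\|)\sqrt{\Delta(G)} .
\end{equation}
\end{lemma}
\begin{proof}
By the Cauchy--Binet formula, $\E\det H=\sum_{k\le K}k!\,\mathsf e_k(\Psi)\mathsf e_k(\Sigma)$, where $\mathsf e_k$ is the $k$th elementary symmetric function of the eigenvalues. For $k\ge1$, use $k!\le e\sqrt k(k/e)^k$ and $\mathsf e_k(A)\le c^{-k}\det(\Id+cA)$, with $c=a_0$ for $\Psi$ and $c=k/a_0$ for $\Sigma$. The $k$th term is then at most $e\sqrt k\,e^{V(a_0,k/a_0)}\le e\sqrt k\,e^{V_0}$, by \eqref{eq:saddle}. The term $k=0$ is $1\le e^{V_0}$. This proves the first bound.

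With $\zeta$ independent of $G$, we have $\E(\det H)^{-1/2}=\E e^{-\|W\zeta\|^2/2}=\E\det(\Id+Y\Psi)^{-1/2}$. So the second bound is Lemma~\ref{l2} with $z=0$.

Finally, $\sqrt{\det H}$ is the volume spanned by the columns of $\binom{\Id}{W}$. The matrix $\left(\begin{smallmatrix}\Id&0\\W'-W&\Id\end{smallmatrix}\right)$ maps $\binom{\Id}{W}$ to $\binom{\Id}{W'}$. It is the identity on a hyperplane, so at most one of its singular values exceeds $1$. That value is at most $1+\|W'-W\|$, which gives \eqref{eq:rankone}.
\end{proof}

\subsection{A change of measure}
For $s\ge0$, put
\begin{equation}\label{eq:energy}
\mathcal E_s(v)=\|sn+Wv\|^2+\|sx-v\|^2=s^2F+(v-sv_*)^TH(v-sv_*),
\end{equation}
where $v_*=H^{-1}(x-W^Tn)$. Let $\PP_s$ be the law of $(G,v)$ when $G$ is standard Gaussian and, given $G$, $v\sim\mathcal N(sv_*,H^{-1})$.

For $b>-1$, we define a second law $\QQ_{s,b}$ of $(G,v)$. Take independent standard Gaussian $G_0\in\mathbb R^{M\times K}$, $\zeta\in\mathbb R^K$ and $\gamma\in\mathbb R^M$, and set
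\begin{equation}\label{eq:plant}
\begin{gathered}
S=(\Id+b\Sigma)^{-1},\qquad v=sSx+S^{1/2}\zeta,\qquad Y=v^T\Sigma v,\qquad u=\Sigma^{1/2}v/\sqrt Y,\\
T=(\Id+Y\Psi)^{-1},\qquad m=s\sqrt Y\,T\tilde n,\qquad g=T^{1/2}\gamma-m,\qquad G=G_0(\Id-uu^T)+gu^T .
\end{gathered}
\end{equation}
Here $Gu=g$ and $Wv=\sqrt Y\Psi^{1/2}g$. Completing squares gives
\[
\|sx-v\|^2+bY=s^2x^T(\Id-S)x+\|\zeta\|^2,\qquad \|sn+Wv\|^2+\|g\|^2=s^2n^TTn+\|\gamma\|^2 .
\]
Adding these identities, we obtain
\begin{equation}\label{eq:squares}
\mathcal E_s(v)+bY+\|g\|^2=s^2\phi(Y,b)+\|\zeta\|^2+\|\gamma\|^2 .
\end{equation}

Take as reference measure the standard Gaussian law of $G$ times $(2\pi)^{-K/2}dv$. The density of $\PP_s$ is $\sqrt{\det H}\,e^{(s^2F-\mathcal E_s(v))/2}$. By \eqref{eq:squares}, the density of $\QQ_{s,b}$ is
\[
(\det S\det T)^{-1/2}e^{(\|g\|^2-\|\gamma\|^2-\|\zeta\|^2)/2}=e^{(V(Y,b)+s^2\phi(Y,b)-\mathcal E_s(v))/2}.
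\]
Consequently,
\begin{equation}\label{eq:LR}
\frac{d\PP_s}{d\QQ_{s,b}}=\sqrt{\Delta(G)}\;e^{-(X+U(Y,b))/2},\qquad X:=s^2\big(\phi(Y,b)-F\big).
\end{equation}
Both bounds in \eqref{eq:main} come from this identity.

\subsection{The upper bound}
Let $(a,b)\in\mathcal D$ satisfy $\phi(a,b)=\tau$ and $z:=U(a,b)/2>0$. We show that
\begin{equation}\label{eq:upper}
\PP(F\le\tau)\le L^Ce^{-z},\qquad L=N+z .
\end{equation}
We have $a>a_0$: otherwise $\tau<\tau_0$ would force $b<b_0$, and \eqref{eq:saddle} would give $z\le0$. If $f_\Sigma(b)>a$, increase $b$ to $f_\Sigma^{-1}(a)$. This decreases neither $U$ nor $\phi$. By \eqref{eq:mono}, it thus suffices to prove \eqref{eq:upper} when
\[
a>a_0,\qquad \phi(a,b)\ge\tau,\qquad a\ge f_\Sigma(b)\ge1/(1+b).
\]

\emph{Step 1: a window for $Y$.}
Let $\mathcal G=\{\|G\|\le3\sqrt L\}$. The standard bound $\PP(\|G\|>\sqrt M+\sqrt K+w)\le e^{-w^2/2}$ \cite{ds} gives $\PP(\mathcal G^c)\le e^{-L}$. In \eqref{eq:plant}, $G-G_0$ has rank at most one and $G_0$ is independent of $v$. Lemma~\ref{l3} and the Cauchy--Schwarz inequality therefore give, under every law $\QQ_{s,b'}$,
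\begin{equation}\label{eq:cond}
\E\big[\sqrt{\Delta(G)}\,\one_{\mathcal G}\mid v\big]\le \E\Big[\big(1+\sqrt\rho\,(3\sqrt L+\|G_0\|)\big)\sqrt{\Delta(G_0)}\Big]\le L^C .
\end{equation}
By Lemma~\ref{l1}, $-ab\le L^C$. Also $\partial_YU(Y,b)\le M/Y-b$. So there is $\eta=L^{-C}$ such that $U(Y,b)\ge2z-1$ for all $Y\in\mathcal Y:=[(1-\eta)a,a]$. For such $Y$ we have $\phi(Y,b)\ge\tau$, and hence $X\ge0$ whenever $F\le\tau$. By \eqref{eq:LR} and \eqref{eq:cond},
\begin{equation}\label{eq:window}
\PP_s(F\le\tau,\ Y\in\mathcal Y,\ \mathcal G)\le L^Ce^{-z}\qquad\text{for every }s\ge0 .
\end{equation}
If $Y>a$, then $J(Y)\ge J(a)\ge2z$. Using \eqref{eq:LR} with $\QQ_{0,0}$, then \eqref{eq:cond} and Lemma~\ref{l2}, we get
\begin{equation}\label{eq:start}
\PP_0(Y>a,\ \mathcal G)\le L^Ce^{-z}.
\end{equation}

\emph{Step 2: the size of $q=\|\Sigma^{1/2}v_*\|$.}
The matrix $B=\Id+\Sigma G^T\Psi G$ has inverse $\Id-\Sigma^{1/2}H^{-1}\Sigma^{1/2}G^T\Psi G$, and both have norm at most $L^C$ on $\mathcal G$. The vector $B\Sigma^{1/2}v_*=\tilde x-\Sigma G^T\tilde n$ is Gaussian, and its norm is at most $1+\|G\|$. Its mean squared norm is at least $1$, so one of its coordinates has second moment at least $1/K$. A scalar Gaussian $Z$ with $\E Z^2=1$ satisfies $\PP(|Z|\le\varepsilon)\le C\varepsilon$, whatever its mean. Hence $|\log q|\le CL$ outside an event of probability at most $L^Ce^{-L}$.

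\emph{Step 3: crossing the window.}
Realize all the laws $\PP_s$ together by taking $(G,v_0)\sim\PP_0$ and $v_s=v_0+sv_*$. Put $r(s)=\|\Sigma^{1/2}v_s\|$ and
\[
\mathcal A=\{F\le\tau,\ |\log q|\le CL,\ r(0)^2<(1-\eta)a\}\cap\mathcal G .
\]
By Step 2, \eqref{eq:start}, and \eqref{eq:window} at $s=0$, we have $\PP(F\le\tau)\le\PP(\mathcal A)+L^Ce^{-z}$.

On $\mathcal A$, the function $r$ is $q$-Lipschitz and tends to infinity. Let $s_1$ be the first point where $r=\sqrt a$. The triangle inequality gives $\eta\sqrt a/2\le s_1q\le2\sqrt a$. Therefore $r(s)^2\in\mathcal Y$ for all $s\in[(1-\eta/4)s_1,s_1]$. This interval has $ds/s$-measure at least $\eta/4$, and it lies in a deterministic interval of $ds/s$-measure at most $CL$. Integrating \eqref{eq:window} over the latter gives $\eta\,\PP(\mathcal A)/4\le L^Ce^{-z}$. This proves \eqref{eq:upper}.

Finally, $\PP(F\le\tau)>0$. Indeed, take $v$ close to $x$ with $\Sigma v\ne0$, and take $G$ with $Wv=-\Pi_\Psi n$. Then $F\le\tau_-+\|x-v\|^2<\tau$, and $F<\tau$ persists near this $G$. Thus \eqref{eq:upper} forces $R(\tau)<\infty$. Letting $z\to R(\tau)$ gives the upper bound in \eqref{eq:main}, which is trivial if $R(\tau)=0$.

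\subsection{The lower bound}
Now put $L=N+R(\tau)$. We use the same $(G_0,\zeta,\gamma)$ in \eqref{eq:plant} for all $(s,b)$. Let $w$ be a unit vector with $\Sigma w=w$ and $w^Tx\ge0$. By Lemma~\ref{l3} and Markov's inequality, the event
\[
\Omega=\big\{w^T\zeta\ge1,\ \ \|G_0\|+\|\zeta\|+\|\gamma\|\le N^C,\ \ \Delta(G_0)\ge N^{-C}\big\}
\]
has probability at least $1/10$ for a suitable $C$. Fix an outcome in $\Omega$. Then
\begin{equation}\label{eq:Ylow}
Y\ge(w^Tv)^2\ge1/(1+b),
\end{equation}
so all quantities in \eqref{eq:plant} are continuous in $(s,b)\in[0,\infty)\times(-1,\infty)$.

Let $d=H(v-sv_*)=W^T(sn+Wv)+v-sx$. From \eqref{eq:energy}--\eqref{eq:squares},
\begin{align}
X&=bY+\|g\|^2-\|\gamma\|^2-\|\zeta\|^2+d^TH^{-1}d,\label{eq:X}\\
d&=\Sigma^{1/2}G^T\big[(Y^{-1}\Id+\Psi)^{1/2}\gamma-g/\sqrt Y\big]+S^{-1/2}\zeta-b\sqrt Y\,\Sigma^{1/2}u.\label{eq:d}
\end{align}
For \eqref{eq:d} we used $\sqrt Y\Psi^{1/2}(sn+Wv)=T^{-1/2}\gamma-g$ and $v-sx=S^{-1/2}\zeta-b\Sigma v$.

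\emph{Step 1: a priori bounds.}
We claim that every $(s,b)$ with $\phi(Y,b)=\tau$ and $X\le1$ satisfies
\begin{equation}\label{eq:apriori}
\begin{gathered}
L^{-C}\le1+b\le L^C,\qquad L^{-C}\le Y\le e^{L^C},\qquad s\le e^{L^C},\\
|b|Y+\|g\|+\|m\|+\|G\|\le L^C,\qquad \|sS\tilde x\|\le L^C\sqrt Y .
\end{gathered}
\end{equation}
By the definition of $R$, we have $U(Y,b)\le2R(\tau)\le 2L$. So \eqref{eq:Ylow} and Lemma~\ref{l1} give $1+b\ge L^{-C}$ and $\log(1+\rho Y)-bY\le L^C$. On the other hand, \eqref{eq:X} gives $bY+\|g\|^2\le L^C$. Together these bound $|b|Y$, $\|g\|$ and $\log Y$ from above by $L^C$, and hence also $\|m\|$ and $\|G\|$.

Since $\tau<\tau_0$, either $Y>a_0$ or $b<b_0$. In both cases $Y\ge1/(1+b_0)\ge L^{-C}$, and therefore $|b|\le L^C$. The identity $\Sigma^{1/2}v=sS\tilde x+\Sigma^{1/2}S^{1/2}\zeta$ now bounds $\|sS\tilde x\|$. Lastly,
\[
s\le s\|\tilde x\|+s\|\tilde n\|\le(1+|b|)\|sS\tilde x\|+(1+\rho Y)\|m\|/\sqrt Y\le e^{L^C}.
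\]

\emph{Step 2: a point with $\phi(Y,b)=\tau$ and $X=1$.}
We use the Poincar\'e--Miranda theorem \cite{kulpa}. It says that two continuous functions on a rectangle have a common zero if the first is negative on the bottom side and positive on the top side, and the second is negative on the left side and positive on the right side.

Choose $\bar s$ larger than the bound on $s$ in \eqref{eq:apriori}. The following limits are uniform in $s\in[0,\bar s]$. As $b\to\infty$, we have $Y\to0$ and $\phi(Y,b)\to\tau_+$. As $b\downarrow-1$, we have $Y\to\infty$ by \eqref{eq:Ylow}, so $\limsup\phi(Y,b)\le\tau_-$. Hence $\phi(Y,b)-\tau$ has the required signs on the bottom and top of some rectangle $[0,\bar s]\times[\underline b,\overline b]$.

As the second function take $X-1+\kappa s|\phi(Y,b)-\tau|$. It equals $-1$ at $s=0$. On the side $s=\bar s$, Step 1 shows that $\phi(Y,b)\ne\tau$ on the compact set $\{X\le1\}$. So the function is positive on that side when $\kappa$ is large. A common zero $(s_*,b_*)$ satisfies $\phi(Y,b)=\tau$ and $X=1$. Denote its value of $Y$ by $Y_*$.

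We also have $s_*\ge L^{-C}$. Indeed, $\phi(Y,b)\le\|n\|^2+|b|$, while
\[
F\ge\|n\|^2+\min_{v'}\{2n^TWv'+\|x-v'\|^2\}\ge\|n\|^2-2\|G\|-\|G\|^2 .
\]
Thus $1=X\le s_*^2L^C$.

\emph{Step 3: rounding to a grid.}
Let $\eta$ be a sufficiently small absolute power of $1/L$, and suppose that
\begin{equation}\label{eq:box}
|\log(s/s_*)|\le\eta,\qquad |b-b_*|\le\eta/Y_* .
\end{equation}
Call a quantity \emph{small} if its norm is at most $L^C\eta$, with $C$ independent of the choice of $\eta$. We compare the values at $(s,b)$ and $(s_*,b_*)$, using \eqref{eq:apriori}.

The change in $b$ is small, so $b>-1$ and $S$ is multiplied by a commuting factor of the form $\Id+\text{small}$. The two terms of $\Sigma^{1/2}v=sS\tilde x+\Sigma^{1/2}S^{1/2}\zeta$ have norm at most $L^C\sqrt{Y_*}$, and each is multiplied by a factor of this form. Hence the changes in $\log Y$ and $u$ are small.

It follows that $T$ and $Y^{-1}\Id+\Psi$ are multiplied by commuting factors of the same form. The changes in $m$, $g$, $G$, $bY$ and $U(Y,b)$ are therefore small. So is the change in $H^{-1}$, because $H\succeq\Id$. By \eqref{eq:d}, $\|d\|\le L^C$ and the change in $d$ is small. By \eqref{eq:X}, the change in $X$ is small. Finally, throughout \eqref{eq:box},
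\[
s^2\,|Y\partial_Y\phi(Y,b)|=\|m\|^2\le L^C,\qquad s^2\,\partial_b\phi(Y,b)=\|sS\tilde x\|^2\le L^CY_* ,
\]
so $s^2(\phi(Y,b)-\tau)$ is small.

We can thus fix $\eta=L^{-C'}$ so that every point of \eqref{eq:box} satisfies
\[
s^2(\tau-F)\ge\tfrac12,\qquad X\le2,\qquad U(Y,b)\le2R(\tau)+1 .
\]
At such a point $\Delta(G)\ge L^{-C}$, by \eqref{eq:rankone} and the definition of $\Omega$. Hence, by \eqref{eq:LR},
\begin{equation}\label{eq:good}
F<\tau\qquad\text{and}\qquad \frac{d\PP_s}{d\QQ_{s,b}}(G,v)\ge L^{-C}e^{-R(\tau)} .
\end{equation}

Consider the deterministic grid of points $(s,b)=(e^{\eta i},\eta2^{-k}j)$ with $b>-1$, where $i,j,k$ are integers of modulus at most $L^C$. Choose $k$ with $2^{k-1}<Y_*\le2^k$. By \eqref{eq:apriori} and $s_*\ge L^{-C}$, the grid has a point in \eqref{eq:box}. So every outcome in $\Omega$ satisfies \eqref{eq:good} at some grid point.

The grid has at most $L^C$ points. At one of them, therefore, the event \eqref{eq:good} has $\QQ_{s,b}$-probability at least $L^{-C}$. For that point,
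\[
\PP(F\le\tau)=\PP_s(F\le\tau)\ge L^{-C}e^{-R(\tau)} .
\]
This completes the proof of Theorem~\ref{th}.\hfill$\square$

\section{Analytical Results}\label{sec:ex}
We evaluate the exponent in three scenarios with $\Psi=\Id$ and $\Sigma=\Id$.

\subsubsection{Scenario (a)}
Let $M=1$, $x=0$, $n=1$ and $\lambda=K$, so that $F=1/(1+\chi_K^2/K)$. Here $a_0\le1$, so $\tau=1/3$ is below $\tau_0$. The constraint in \eqref{eq:rate} is $a=2$, and $2R=K(1-\log2)+\log3-V_0$. Moreover $0\le V_0\le\max_bV(1,b)=\log2$. By Stirling's formula, $p(1/3)=\PP(\chi_K^2\ge2K)$ is of order $K^{-1/2}e^{-K(1-\log2)/2}$. Therefore
\[
\log p(1/3)+R(1/3)=-\tfrac12\log K+O(1),
\]
and the polynomial factor in \eqref{eq:main} cannot be replaced by a subpolynomial one.

\subsubsection{Scenario (b)}
Let $x=0$ and $\|n\|=1$. The constraint is $a=1/\tau-1$, and
\[
2R(\tau)=-(M-K)\log\tau-K\log(1-\tau)+\lambda/\tau+\text{const},\qquad0<\tau<1,
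\]
where the constant makes the minimum zero. For $M>K$ and $\lambda\to0$, this agrees with the exponent of the $\mathrm{Beta}(\frac{M-K}2,\frac K2)$ law of the least-squares residual.

\subsubsection{Scenario (c)}
Take standard Gaussian noise, and hold $\|x\|$, $\lambda/K$ and $M/K<1$ fixed. This is the model of \cite{bccv} with constant teacher weights and more unknowns than observations. Write $R(\tau)$ for the exponent $R_b$ of Corollary~\ref{c2} at $\tau=\lambda b[1+\|x\|^2/(1+b)]$. The function $\xi\mapsto R(K\xi)/K$ does not depend on $K$, and it is the large-deviation rate of $F/K$. For fixed $K$, as $\tau\to\infty$,
\[
2R(\tau)=\tau+(K-M)\log\tau+O(1).
\]
Thus $2R(\tau)-\tau$ tends to infinity sublinearly, which is impossible for a convex function. When $K>M$, no Legendre transform, including \cite[Eq.~(11)]{bccv}, can therefore give the rate on the whole upper tail. For a related spherical problem, the replica formula was shown in \cite{dz} to hold on only part of the range.

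\section{Conclusions}
We determined both tails of the optimal ridge cost of a doubly correlated Gaussian system up to a polynomial factor, for every dimension, regularization parameter, signal and noise. The limit used for SNR estimation in \cite{source} is the average of the point $\tau_0$ at which the exponent vanishes. The joint tails at several values of $\lambda$, which would give the exact error exponent of the SNR estimator itself, are not treated here.

\end{document}
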